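\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exa}[thm]{Example}
\newcommand{\Adv}{\mathcal S}

\title{Synchronous Byzantine Tasks on Complete Networks:\\
A Decidability Dichotomy for All Adversary Structures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent An impure simplicial complex describes a system in which some agents are missing from some global states. When the missing agents are byzantine, such complexes govern what the remaining agents can compute. We consider finite tasks and deterministic synchronous protocols without signatures on a complete network, against an arbitrary adversary structure. We show that task solvability is undecidable if the structure contains a \emph{fork}, a configuration of six sets of correct agents, and is decidable otherwise. The decidability proof works with a compact canonical complex. It shows that, in the absence of forks, a task is solvable exactly when it has a refinement of computably bounded size whose solutions can be repaired locally.
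\end{abstract}

\section{Introduction}

This paper determines the byzantine adversaries for which one can decide whether a given task has a synchronous protocol. The starting point is the logic of impure simplicial complexes axiomatized by Randrianomentsoa, van Ditmarsch, and Kuznets~\cite{RDK}. There, agents absent from a global state have crashed, and a formula is valid when it is never false. Two features of that work carry over to byzantine faults. First, ``never false'' is how a byzantine task is specified: a requirement lapses when an agent it mentions is faulty. Second, the countermodel to modus ponens in~\cite{RDK} is a path that winds twice around a hollow triangle. This is the hexagon with which Fischer, Lynch, and Merritt~\cite{FLM} refute byzantine agreement, cut open at one vertex. We study all complexes of this kind, which we call \emph{scenarios}, and show that their shape settles the decidability question.

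\paragraph{Byzantine faults and complexes.}
With $n$ agents and no signatures, agreement can tolerate $f$ byzantine faults exactly when $n>3f$~\cite{PSL}. Hirt and Maurer~\cite{HM} replaced the number $f$ by an \emph{adversary structure}, which lists the sets of agents that may fail together. For agreement, the condition becomes that no three such sets cover all agents~\cite{HM,FM}. Complexes that record only the correct agents were used to study byzantine tasks in~\cite{MTH,MH}.

For asynchronous crash failures, task solvability is undecidable, by reductions from loop contractibility~\cite{GK,HR}. The work closest to this paper is the recent preprint~\cite{Trees}. Working with coverings of the complete graph, it shows that synchronous byzantine solvability is undecidable for $n\ge5$ and sufficiently large $f$, as is constant-time solvability of locally checkable problems on trees. It notes decidability for $n\le2$ and for $n>3f$, and leaves the remaining thresholds open, including $n=3$, $f=1$.

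\paragraph{Examples of scenarios.}
A scenario glues together sets of correct agents from different executions, so that no vertex has two neighbors of the same color. For three agents and one fault, the countermodel of~\cite{RDK},
\[
c - a - b - c - a - b - c,
\]
is a scenario. Each edge is an execution in which the third agent is faulty and simulates the rest of the path. With three agents, every connected scenario looks like a path or a cycle.

Now take four agents, and suppose that either $d$ or any two of $a,b,c$ may fail. The three corners of a triangle $abc$ can have three different $d$-colored neighbors. Each of these leads on to two further triangles, and so the scenario can grow as a tree.

\paragraph{Results.}
We describe an adversary by its \emph{correct sets}, the complements of the sets that may fail. Three sets form a \emph{hollow triple} if any two of them intersect but no element lies in all three. A \emph{fork} consists of correct sets $S_1,S_2,S_3,T_1,T_2,T_3$, not necessarily distinct, such that $T_i,S_i,S_j$ is a hollow triple whenever $i\ne j$.

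\begin{thm}[Dichotomy]\label{main}
Fix an adversary on a finite set of agents. Consider the problem of whether a given finite task is solvable against it by a deterministic synchronous protocol without signatures on the complete network. This problem is undecidable if the adversary has a fork, and decidable if it has none.
\end{thm}

Theorem~\ref{canon} below is a form of the covering method of~\cite{FLM,Trees}, and the fact that undecidability occurs in this model is due to~\cite{Trees}. We give a self-contained reduction in order to obtain it from an arbitrary fork, and claim no priority for its method. The main contributions are the criterion and the decision procedure for every adversary without a fork.

Several ideas in that procedure come from elsewhere. The linear shape of graphs without induced claws and nets is known~\cite{BD}. Separating periodic from aperiodic regions follows Salo and T\"orm\"a~\cite{ST}, pumping follows~\cite{CP,Paths}, and local mending is a notion from~\cite{Mend}. Two further obstacles have to be overcome here. Agents cannot tell in finite time which sets of agents behave correctly. Also, for general adversaries, a long scenario may wind around a short cycle that lies inside another long scenario (Example~\ref{wind}).

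\paragraph{Outline.}
Section~\ref{scen} defines scenarios and relates them to protocols. Section~\ref{shape} describes their shape when there is no fork. Section~\ref{undec} proves undecidability, and Section~\ref{dec} decidability. Section~\ref{refl} discusses instances of the criterion, and Section~\ref{concl} concludes. Two proofs are deferred to Appendix~\ref{app}.

\section{Scenarios and Solvability}\label{scen}

Let $A$ be a set of $n\ge2$ agents, also called \emph{colors}.

\begin{defi}[Adversary, task]
An \emph{adversary} is a non-empty family $\Adv$ of non-empty subsets of $A$ that is closed under supersets. Its members are the \emph{correct sets}. A \emph{task} consists of finite non-empty sets $I$ of inputs and $O$ of outputs, and a relation $\Delta_S\subseteq I^S\times O^S$ for each $S\in\Adv$.
\end{defi}

In each round of a \emph{protocol}, every agent sends every other agent a message determined by its name, its input, and the messages it has received. Receivers know who sent each message. In an \emph{$S$-execution}, the agents in $S$ follow the protocol and the others send arbitrary messages. The protocol \emph{solves} the task if, in every $S$-execution with $S\in\Adv$, each agent in $S$ eventually decides on an output, and the inputs and outputs of $S$ satisfy $\Delta_S$.

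\begin{rem}
If inputs and outputs are coded by local variables, then $\Delta_S$ is a modality-free formula in the language of~\cite{RDK} that mentions exactly the agents in $S$. A protocol in which correct agents always decide solves the task iff these formulae are valid, in the three-valued sense, in the complex of the correct agents' final states.
\end{rem}

\begin{defi}[Scenario]
A \emph{scenario} $H$ consists of vertices $v$, each with a color $\chi(v)\in A$ and an input, and a family of vertex sets called \emph{quorums}. Distinct vertices in a common quorum are \emph{neighbors}. We require that:
\begin{itemize}
\item the vertices of a quorum $Q$ have distinct colors, and $\chi(Q)\in\Adv$;
\item each vertex has at most one neighbor of each color.
\end{itemize}
A \emph{morphism} preserves colors and inputs and maps quorums to quorums. A \emph{solution} on $H$ assigns outputs to the vertices so that every quorum $Q$ satisfies $\Delta_{\chi(Q)}$.
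\end{defi}

Thus a scenario is a chromatic complex, usually impure, with some distinguished faces. Distances and components refer to the neighbor relation. We write $N^k[Z]$ for the set of vertices within distance $k$ of $Z$, and $N[Z]$ for $N^1[Z]$. A \emph{subscenario} keeps some vertices and some quorums on them. A set of vertices is regarded as the subscenario with all quorums it contains. The \emph{$k$-ball} around $v$ is $N^k[v]$ with center $v$. It is connected and has at most $n^k$ vertices.

A \emph{labeling} maps the vertices to a finite set. Morphisms between labeled scenarios preserve labels. The \emph{pullback} of a labeling $s$ along a morphism $e$ is $s\circ e$.

\begin{lem}[Rigidity]\label{rigid}
Two morphisms from a connected scenario that agree on one vertex are equal. Every morphism from a finite connected scenario to itself is an automorphism. Hence, if two finite connected scenarios have morphisms to each other, these are isomorphisms.
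\end{lem}
\begin{proof}
The image of a vertex determines the images of its neighbors. Some positive power of a self-map of a finite set has a fixed point, and by the first claim that power is the identity.
\end{proof}

\begin{defi}[Canonical scenario]
Let $W_a$ be the tree of all words $a_0a_1\dots a_k$ over $A$ with $a_0=a$, $a_{i+1}\ne a_i$, and $a_{i+2}\ne a_i$. Such a word has \emph{depth} $k$ and color $a_k$. A \emph{view} of color $a$ is a map $x\colon W_a\to I$, and its input is $x(a)$. For $b\ne a$, moving the root to the node $ab$ gives a view $x\cdot b$ of color $b$:
\[
(x\cdot b)(baw)=x(aw),\qquad (x\cdot b)(bw)=x(abw)\ \text{ if $w$ does not start with $a$.}
\]
The \emph{canonical scenario} $\Omega$ has all views as vertices. Its quorums are the sets $\{x_a\mid a\in S\}$ with $S\in\Adv$ and $x_a$ of color $a$ such that $x_a\cdot b=x_b$ for all distinct $a,b\in S$.
\end{defi}

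With the product topology, $\Omega$ is compact and metrizable and has a basis of clopen sets. A labeling of $\Omega$ is continuous iff it depends only on the part of a view up to some fixed depth, its \emph{radius}. A continuous labeling of a closed subset extends continuously to $\Omega$.

Being a quorum is a closed condition. So, for closed $Y\subseteq\Omega$, the morphisms from a finite scenario to $Y$ form a compact set, and $N^k[Z]$, computed in $Y$, is closed whenever $Z\subseteq Y$ is.

\begin{lem}[Filling]\label{fill}
Assign to each vertex $v$ of a scenario $H$ a view $\varphi_v$ of the same color, its \emph{filling}. This determines a morphism $\omega\colon H\to\Omega$ such that $\omega(v)$, up to depth $r$, depends only on the $r$-ball around $v$ and its fillings. If $\varphi$ is itself a morphism, then $\omega=\varphi$.
\end{lem}
\begin{proof}
To define $\omega(v)(a_0\dots a_k)$, walk from $v$ through neighbors of colors $a_1,\dots,a_k$ and read the input at the end. If the walk gets stuck at $u$ after $i<k$ steps, read $\varphi_u(a_i\dots a_k)$ instead. Then $\omega(v)\cdot b=\omega(v')$ for the $b$-colored neighbor $v'$ of $v$, and all claims follow.
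\end{proof}

\begin{thm}[Solvability]\label{canon}
A task is solvable iff $\Omega$ has a continuous solution.
\end{thm}
\begin{proof}
Given a protocol and a view $x$, run the protocol on the tree $W_{\chi(x)}$ with inputs $x$, each node playing the agent named by its color. Let $\delta(x)$ be the decision of the root. If $\{x_a\mid a\in S\}$ is a quorum, the node $ab$ in $x_a$ has the same history as the root of $x_b$. So the histories of the roots form an $S$-execution, and the roots decide in accordance with $\Delta_S$. A decision in round $t$ depends only on the view up to depth $t$. Hence $\delta$ is continuous on the closed set of views that lie in a quorum. Extend it continuously to $\Omega$.

Conversely, let $\delta$ be a solution of radius $r$. Each agent $a$ builds a view $x_a$, starting with its input. In round $k$, agent $b$ sends $a$ the values $x_b(bw)$ of depth $k-1$ for which $w$ does not start with $a$. Agent $a$ records them as $x_a(abw)$, using a default for missing or malformed values. If this went on forever, the views of the correct agents would form a quorum. So each agent may decide $\delta(x_a)$ after round $r$.
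\end{proof}

\section{The Shape of Scenarios without Forks}\label{shape}

A \emph{chain} is a sequence of quorums in which consecutive members meet and all other pairs are disjoint. The quorums along a shortest path form a chain. A \emph{local chain} is a sequence in which every stretch of at most five consecutive members is a chain. Put $M(R)=Rn^3$.

\begin{lem}[Shape]\label{geo}
If $\Adv$ has no fork, the following hold for all scenarios.
\begin{enumerate}[(a)]
\item If $Q_{-2k},\dots,Q_{2k}$ is a local chain, every vertex within distance $k$ of $Q_0$ is within distance $1$ of one of its members.
\item The number of vertices at a given distance from a given vertex is bounded by a computable function of $n$.
\item Let $K$ be connected, and let a morphism $e\colon K\to H$ identify two distinct vertices at distance at most $R$. Then $e(K)$ has at most $n^3$ vertices, or the component of $H$ containing it has at most $M(R)$ vertices.
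\end{enumerate}
\end{lem}
\begin{proof}
Parts (a) and (b) follow from this statement:
\begin{quote}
$(*)$ If $Q_{-2},\dots,Q_2$ is a chain, a quorum $Y$ meets $Q_0$, and a quorum $Z$ meets $Y$, then $Z$ meets some $Q_i$.
\end{quote}
For (a), by $(*)$ the $j$th quorum on a path from $Q_0$, where $j\le k$, meets some $Q_i$ with $|i|\le2(j-1)$.

For (b), let $Q_1,\dots,Q_k$ and $Q'_1,\dots,Q'_k$ follow shortest paths from the given vertex to $u$ and $u'$, with $k\ge7$. Then $Q_i$ can meet $Q'_j$ only if $|i-j|\le1$. If $Q_4=Q'_4$, repeated use of $(*)$ shows that $Q'_{k-2}$ meets the first chain, so $u$ and $u'$ are within distance $7$. There are at most $n^42^n$ choices for $Q_4$.

It remains to prove $(*)$ and (c). Assume that any two correct sets intersect; the other case is in Appendix~\ref{app}. Write $[X,Y,Z]$ if the color sets of these quorums form a hollow triple. Quorums that meet share their vertices of all common colors. Therefore,
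\begin{equation}\label{H}
\text{if $X$ and $Z$ are disjoint and both meet $Y$, then $[X,Y,Z]$.}
\end{equation}
Quorums $X_1,X_2,X_3$ form a \emph{claw at $Y$} if $[Y,X_i,X_j]$ for all $i\ne j$. A claw gives a fork with $T_1=T_2=T_3$, so there are no claws.

Suppose that consecutive members of $X_{-2},\dots,X_2$ meet and that $[X_{i-1},X_i,X_{i+1}]$ for $|i|\le1$. Let $Y$ meet $X_0$, and let $Z$ meet $Y$ but no $X_i$. Then $Y$ meets $X_{-1}$ or $X_1$, since otherwise these three form a claw at $X_0$. Say $Y$ meets $X_1$. If it missed both $X_{-1}$ and $X_2$, then by~\eqref{H} the triples $(X_0,X_1,Y)$ and $(X_{-1},X_2,Z)$ would give the sets $S_i$ and $T_i$ of a fork. So $Y$ meets three consecutive $X_i$.

Call a quorum \emph{capped} if it meets $Y$ and misses $Z$. Any two capped quorums meet, since otherwise they form a claw at $Y$ together with $Z$. So the three consecutive $X_i$ meet pairwise. In a chain this is impossible, which proves $(*)$.

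For (c), choose an identified pair at minimal distance $l\le R$. Its vertices have the same color, so $l\ge3$. Let $Q_1,\dots,Q_l$ follow a shortest path between them, and put $X_i=e(Q_i)$, with indices modulo $l$. By minimality, $X_i$ meets $X_j$, for $i\ne j$, exactly when $i$ and $j$ are cyclically consecutive. Also $[X_{i-1},X_i,X_{i+1}]$ holds for all $i$, by~\eqref{H} applied in $H$ if $l\ge4$ and in $K$ if $l=3$.

If every quorum of the component meets some $X_i$, the component has at most $ln^2$ vertices. Otherwise there are $Y$ and $Z$ as above. Then $l=3$, and $X_1,X_2,X_3$ are capped.

Being capped propagates. Let $P_1,P_2,P_3$ be capped with $[P_1,P_2,P_3]$, and let $P_4$ meet $P_3$ with $[P_2,P_3,P_4]$. Then, successively:
\begin{itemize}
\item $P_4$ meets $P_1$, as otherwise $P_1,P_2,P_4$ form a claw at $P_3$;
\item $P_4$ meets $P_2$, as otherwise $P_1,P_3,P_4$ form a claw at $P_2$;
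\item $P_4$ misses $Z$, as otherwise $P_2,P_3,Z$ form a claw at $P_4$;
\item $P_4$ meets $Y$, as otherwise $P_2,P_3,Y$ form a claw at $P_4$.
\end{itemize}
So $P_4$ is capped.

Now take a quorum of $K$ that misses $Q_1\cup Q_2\cup Q_3$, and a shortest sequence of quorums $Q'_1,Q'_2,\dots$ leading from that union to it. As there are no claws, $Q'_1$ cannot meet only $Q_2$, and cannot meet both $Q_1$ and $Q_3$. Up to symmetry, then, $Q_1,Q_2,Q_3,Q'_1,Q'_2,\dots$ or $Q_1,Q_2,Q'_1,Q'_2,\dots$ is a chain. By propagation, its members have capped images. Hence $e(K)\subseteq N^2[Y]$, which has at most $n^3$ vertices.
\end{proof}

\section{Undecidability}\label{undec}

We use two known results.
\begin{itemize}
\item Given a finite simplicial complex $L$ and vertices $v_0,v_1,v_2$ joined pairwise by edges, it is undecidable whether this triangular loop is contractible. This is the form of the Novikov--Boone theorem used in~\cite{GK,HR}; attaching an annulus makes any edge loop triangular.
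\item There are arbitrarily large connected bipartite cubic graphs with second eigenvalue at most $2\sqrt2$~\cite{MSS}. In such a graph, at least $(3-2\sqrt2)|X|/2\ge|X|/12$ edges leave any set $X$ of at most half the nodes.
\end{itemize}

\begin{thm}\label{und}
If $\Adv$ has a fork, then task solvability is undecidable.
\end{thm}
\begin{proof}
Let $L$ have $d$ vertices. Realize it as $|L|$ in the standard simplex of $\mathbb R^d$, with the $\ell^1$-norm. Let $L_i$ be the edge of the loop opposite $v_i$. Put $\eta=1/(4d)$ and $\varepsilon=\eta/(216n)$. Compute a finite grid in $|L|$ that is $\varepsilon/3$-dense in every simplex.

\emph{The task.} The input of agent $a$ is a \emph{value} in $\{0,1,2\}$ and a set $\Pi_a\subseteq A$. Its output is a grid point $p_a$ and three \emph{pointers} $\pi_i(a)\in A\cup\{\bot\}$, for $i=0,1,2$. For each $i$ and all correct $a$ and $b\ne a$, we require:
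\begin{enumerate}[(1)]
\item if $p_a\notin L_i$, then $a$ has value $i$ or $\pi_i(a)\ne\bot$;
\item $\pi_i(a)\in(\Pi_a\setminus\{a\})\cup\{\bot\}$;
\item if $b\in\Pi_a$ and $a\in\Pi_b$, then $\|p_a-p_b\|\le\varepsilon$;
\item if $\pi_i(a)=b$, then $a\in\Pi_b$, and $b$ has value $i$ or $\pi_i(b)\notin\{\bot,a\}$.
\end{enumerate}
Neighbors that list each other's colors are \emph{partners}. We show that the task is solvable iff the loop is contractible.

\emph{From a contraction to a protocol.} Let $\psi$ map the standard triangle continuously into $|L|$, sending the side with $i$th coordinate zero into $L_i$. Fix a large $R$. In a view, let $d_i$ be the distance from the root to the nearest node of value $i$, measured along edges between partners. Put $w_i=\max(0,R-d_i)$; one of these weights equals $R$.

Apply $\psi$ to the normalized weight vector, and output a grid point within $\varepsilon/3$ of the result in the smallest simplex containing it. If $0<d_i<R$, let $\pi_i$ name the first step towards a nearest node of value $i$. Otherwise let $\pi_i=\bot$.

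This labeling of $\Omega$ is continuous and satisfies (1), (2), and (4). The normalized weight vectors of partners differ by at most $6/R$. So (3) holds for large $R$, by uniform continuity of $\psi$.

\emph{Scenarios from cubic graphs.} A \emph{hub} has one vertex of each color in $S_1\cup S_2\cup S_3$, and three quorums with color sets $S_1,S_2,S_3$. For $i\ne j$, join the $S_i$-quorum of one hub to the $S_j$-quorum of another by a \emph{link} of four new quorums, so that the color sets read
\[
S_i,\ T_i,\ S_j,\ S_i,\ T_j,\ S_j.
\]
Consecutive quorums share their vertices of all common colors, and there is no other sharing. Consecutive triples are hollow, so this is a chain. Moreover, $T_i\cap S_i$ misses the other two quorums of the hub. So attaching one link to each quorum of a hub gives no vertex two neighbors of the same color.

Let $G$ be a bipartite cubic graph with its edges properly colored by $1,2,3$. Take a hub for each node. For an edge of color $i$, link the $S_i$-quorum at its left end to the $S_{i+1}$-quorum at its right end, with indices modulo $3$. This gives a scenario $H_G$.

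Fix a spanning tree in each hub and a path of four edges through each link. Let the set $\Pi$ of a vertex list the colors of its neighbors along these edges. If $G$ is a tree, the partner relation is a forest. Choose a \emph{representative} vertex in each hub. Representatives of adjacent hubs are joined by at most $2n+2\le3n$ partner edges.

\emph{From a protocol to a contraction.} Let $\delta$ be a solution on $\Omega$ of radius $r$. For any assignment of values, $\delta\circ\omega$ is a solution on $H_G$, where $\omega$ uses a fixed constant filling.

Suppose the value $i$ does not occur. We claim that all points $p_u$ lie in $L_i$. Lift $u$ to $\tilde u$ in $H_{\tilde G}$, where $\tilde G$ is the universal covering tree of $G$. Replace $\Pi$ by $\varnothing$ outside $N^r[\tilde u]$. The output at $\tilde u$ is still that at $u$. If its pointer $\pi_i$ were not $\bot$, then (2) and (4) would give an infinite non-backtracking walk in the finite partner forest on $N^r[\tilde u]$. So (1) proves the claim.

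Let $G$ be one of the expanding graphs above, with $m$ nodes. Let $p_t$ be the output point of the representative of node $t$, and let $\mu$ be a coordinatewise median of these points. Applying edge expansion to the level sets of each coordinate gives
\[
\frac1m\sum_t\|p_t-\mu\|\le\frac{12}{m}\sum_{tt'\in E(G)}\|p_t-p_{t'}\|\le54n\varepsilon .
\]
So the mean of the $p_t$ is within $108n\varepsilon=\eta/2$ of some $p_t$.

Order the hubs. For non-negative integers with $m_0+m_1+m_2=m$, give the value $0$ to the first $m_0$ hubs, the value $1$ to the next $m_1$, and the value $2$ to the rest. The other vertices of a link take the value of its left hub. Let $\beta(m_0,m_1,m_2)$ be the resulting mean.

Adjacent triples change the values of at most two hubs and their links. They therefore change a number of outputs that is bounded independently of $m$. For large $m$, their means differ by at most $\eta/2$. Linear interpolation gives a continuous map $\beta$ on a triangle whose image is within $\eta$ of $|L|$, and whose side $m_i=0$ is mapped to within $\eta$ of $L_i$.

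Finally, replace each coordinate $x$ by $\max(0,x-\eta)$ and normalize. This continuously sends every point within $\eta$ of some $p\in|L|$ into the smallest simplex containing $p$. It is well defined because $p$ has a coordinate of at least $1/d>2\eta$. The composite maps the triangle into $|L|$ and each side into the corresponding $L_i$. So the loop is contractible.
\end{proof}

\section{Decidability via the Canonical Scenario}\label{dec}

Throughout this section, $\Adv$ has no fork. We replace continuity on $\Omega$ by a condition on finite scenarios: a missing vertex can always be inserted by changing labels only near it. We first show that this condition yields a protocol. We then show that a protocol, however many rounds it takes, yields an instance of the condition of computably bounded size.

\begin{defi}[Mendable refinement]
A \emph{refinement} of a task consists of a finite set of labels, each naming an output, and finitely many finite connected labeled scenarios, the \emph{forbidden patterns}. A labeling is \emph{valid} if no forbidden pattern has a morphism into it. We require that the outputs named by a valid labeling always form a solution.

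The refinement is \emph{$k$-mendable} if, for every finite scenario $H$, vertex $v$, and valid labeling of $H\setminus\{v\}$, some valid labeling of $H$ agrees with it outside $N^k[v]$.
\end{defi}

\begin{lem}[Neighborhoods]\label{nbhd}
Let $Z\subseteq Y$ be closed subsets of $\Omega$, with $Y$ continuously labeled. If none of finitely many given finite labeled scenarios has a morphism into $Z$, then the same holds for some clopen neighborhood of $Z$ in $Y$.
\end{lem}
\begin{proof}
Take decreasing clopen sets $U_i$ with intersection $Z$. The sets of morphisms into $U_i$ are compact and decreasing, and their intersection is empty.
\end{proof}

In particular, a continuous valid labeling of a closed set extends to a clopen neighborhood, and so does a continuous morphism to a finite scenario.

The next lemma plays the part of an agreement protocol. The vertices of a bounded component cannot recognize it exactly, but they can agree on a component into which it maps.

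\begin{lem}[Agreement]\label{agree}
Let $Y\subseteq\Omega$ be closed and continuously labeled, with components of bounded size. Then there is a continuous morphism from $Y$ to a union of finitely many of its components.
\end{lem}
\begin{proof}
Choose components $C_1,\dots,C_t$, one of each labeled isomorphism type. By Lemma~\ref{rigid}, we can order them so that a morphism $C_i\to C_j$ implies $j\le i$. Let $Y_i$ be the union of the components of the first $i$ types. It consists of the vertices within a fixed distance of the image of some morphism $C_j\to Y$ with $j\le i$. So it is closed.

Suppose the morphism $h$ is defined on $Y_{i-1}$. Extend it to a clopen neighborhood $U$ in $Y_i$. Let $\mathcal E$ be the compact set of morphisms $C_i\to Y_i$ whose image is not contained in $U$. Each of them is an isomorphism onto a component. The union $Y'$ of their images is closed. Its complement in $Y_i$ is also closed, being the union of $Y_{i-1}$ and the images of all morphisms $C_i\to U$. Keep $h$ on this complement.

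Fix a vertex $c$ of $C_i$ and a lexicographic order on $\Omega$. For each component in $Y'$, select the isomorphism $e\in\mathcal E$ onto it for which $e(c)$ is least. It is unique by Lemma~\ref{rigid}. The selected set $\mathcal E_0$ is closed, since it is defined by $e(c)\le e(\alpha(c))$ for all automorphisms $\alpha$ of $C_i$. So $(e,u)\mapsto e(u)$ is a continuous bijection from the compact space $\mathcal E_0\times C_i$ onto $Y'$, and hence a homeomorphism. Put $h(e(u))=u$ on $Y'$.
\end{proof}

\begin{prop}[From mending to protocols]\label{suff}
A task with a $k$-mendable refinement is solvable.
\end{prop}
\begin{proof}
Let $w\ge1$ bound the number of vertices of the forbidden patterns. Put $b=n^{k+w}$ and $R=M(2b)$. Number the isomorphism types of $R$-balls so that a center-preserving morphism between different types increases the number. The \emph{rank} of $x\in\Omega$ is the number of its $R$-ball. The set of vertices of rank at least $j$ is closed, because a limit of morphisms is a morphism.

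Let $Y_j$ be the closed set of vertices within distance $R+k+w$ of a vertex of rank at least $j$. It is empty for large $j$, and $Y_0=\Omega$. We construct a continuous valid labeling of $Y_j$ from one of $Y_{j+1}$. First extend the latter to a clopen neighborhood $X$ of $Y_{j+1}$ in $Y_j$.

\emph{Claim.} For $x\in Y_j\setminus X$, the finite set $B=N^{k+w}[x]\cap Y_j$ has a clopen neighborhood $V$ in $Y_j$ whose components have bounded size.

Suppose not. Take neighborhoods $V^i$ shrinking to $B$, and vertices $y_i$ in components of $V^i$ with more than $R$ vertices. Choose $x_i$ of rank at least $j$ within distance $R+k+w$ of $y_i$. Pass to a subsequence along which the $(2R+k+w)$-balls in $\Omega$ around $y_i$, with $x_i$ and the members of $V^i$ marked, are copies of one scenario $K$, and along which their embeddings converge to a morphism $e\colon K\to\Omega$.

At least $b+1$ members of $V^i$ lie within distance $b$ of $y_i$. Their limits lie in $B$, so $e$ identifies two of them. By Lemma~\ref{geo}(c), $e(K)$ has at most $R$ vertices. The $R$-ball around $x_i$ has more than $R$ vertices, so $e$ is not injective on it. By Lemma~\ref{rigid}, $\lim x_i$ has rank greater than $j$. It is within distance $R$ of $\lim y_i\in B$. So $x\in Y_{j+1}\subseteq X$, a contradiction. This proves the claim.

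Now compute distances in $Y_j$. Working from the outside in, choose clopen sets $V_0\subseteq\dots\subseteq V_{k+w}=V$ with $N^i[x]\subseteq V_i$ and $N[V_i]\subseteq V_{i+1}$. Finitely many of the sets $V_0$, for different $x$, cover $Y_j\setminus X$. So it suffices to turn any continuous valid labeling $s$ of a clopen set $X'\subseteq Y_j$ into one of $X'\cup V_0$.

Label $V$ by $s$, with a blank outside $X'$, and by membership in each $V_i$. Lemma~\ref{agree} gives a continuous morphism $h\colon V\to F$, where $F$ is a finite union of components of $V$. Starting from $F\cap X'$, insert the remaining vertices of $F\cap V_0$ one at a time by mending. The result is a valid labeling $t$ that agrees with $s$ outside $V_k$.

Use $t\circ h$ on $V\cap(X'\cup V_0)$, and $s$ elsewhere. This labeling is continuous and agrees with $s$ outside $V_k$. An image of a forbidden pattern that meets $V_k$ lies in $V$, contrary to the validity of $t$. One that misses $V_k$ contradicts the validity of $s$.

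For $j=0$ we obtain a continuous solution on $\Omega$, and Theorem~\ref{canon} applies.
\end{proof}

For the converse, fix a solution $\delta$ on $\Omega$ of radius $r$. The objects defined below depend on $\delta$, but the bounds on the size of the resulting refinement do not.

\begin{defi}[Genuine and sound labelings]
An output labeling of $H$ is \emph{genuine} if it equals $\delta\circ\omega$ for some morphism $\omega\colon H\to\Omega$. It is \emph{sound} if it is genuine on every connected subscenario with at most $n^3$ vertices.
\end{defi}

Both properties are preserved by pullback. Every scenario has a genuine labeling, genuine labelings are sound, and sound labelings are solutions. The \emph{height} of a vertex in a ball is its distance from the center.

\begin{lem}[Stretching]\label{stretch}
From $n$, $|I|$, $|O|$, and $q$ one can compute $\rho(q)\ge n^3+8$ with the following property. Let $B$ be a $\rho$-ball with $\rho\ge\rho(q)$, each of whose vertices carries one of $q$ tags. By a change confined to the heights strictly between $n^3$ and $\rho-2$, one can insert at least $r$ further levels and obtain a tagged scenario $B^+$ such that:
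\begin{enumerate}[(a)]
\item every vertex and quorum of $B^+$ is a copy of one of $B$, with the same tags;
\item if a scenario $H$ contains the vertices of $B$ of height at most $\rho-2$, with exactly the quorums they have in $B$, then the same change turns $H$ into a scenario $H^+$, and every sound labeling of $H^+$ agrees with a sound labeling of $H$ outside the changed heights.
\end{enumerate}
\end{lem}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

Define, in this order,
\begin{gather*}
E=\rho(1),\quad b_1=n^E,\quad M_1=M(2b_1),\qquad
D=\max(E,\rho(M_1)),\quad b_2=n^D,\quad M_2=M(2b_2),\\
\sigma=D+b_2+1,\qquad \ell=2\sigma+4,\qquad k_1=M_2+\sigma+\ell+2,\qquad k=k_1+\ell+D+2 .
\end{gather*}
Call a scenario \emph{small} if it has at most $M_1$ vertices.

\begin{defi}[Picture]
We make a finite list of disjoint balls $B$, called \emph{pictures}. Each comes with a stretching $B^+$ and a morphism $\omega_B\colon B^+\to\Omega$.
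\begin{itemize}
\item For each type of $E$-ball there is a \emph{plain} picture, with any $B^+$ and any $\omega_B$.
\item For each type of $D$-ball $B$, each type of small scenario $C$, each genuine labeling of $C$, and each morphism $B\to C$, there is a \emph{periodic} picture. Write the labeling as $\delta\circ\omega_C$. Tag the vertices of $B$ by their images and stretch. The tags give a morphism $B^+\to C$, and $\omega_B$ is its composite with $\omega_C$.
\end{itemize}
A picture \emph{prescribes} the outputs $\delta\circ\omega_B$ on its vertices of height at most $n^3$.
\end{defi}

A pullback may retain only part of a picture, and may even lose its center. The next definition allows for this.

\begin{defi}[Occurrence]
An \emph{occurrence} in $H$ of a picture $B$ of radius $\rho$ is a set $U$ of vertices, connected under the neighbor relation of $H$, with a map $h\colon N[U]\to B$ such that:
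\begin{itemize}
\item $h$ preserves colors and inputs, and sends every quorum meeting $U$ to a quorum;
\item $h$ is injective on $U$;
\item $U$ consists of the vertices of $N[U]$ whose images have height less than $\rho$.
\end{itemize}
Its \emph{core} and its \emph{site} are the sets of vertices whose images have height at most $n^3$ and at most $1$, respectively. We require the site to be non-empty.
\end{defi}

\begin{lem}[Properties of occurrences]\label{occ}\hfill
\begin{enumerate}[(a)]
\item If $Q_{-\ell},\dots,Q_\ell$ is a local chain and $Q_0$ is within distance $\sigma$ of a site, then the chain meets that site.
\item Given occurrences in a finite scenario $H$ with pairwise disjoint sets $U$, some sound labeling of $H$ has the prescribed outputs on all their cores.
\item Let $e\colon K\to H$ identify no distinct vertices within distance $2|U|$. Then each connected part of $e^{-1}(U)$ that meets the preimage of the site is an occurrence, with map $h\circ e$.
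\end{enumerate}
\end{lem}
\begin{proof}
(a) By Lemma~\ref{geo}(a), some $Q_i$ with $|i|\le2\sigma$ is within distance $1$ of the site. Then $Q_{i-4},\dots,Q_{i+4}$ lie in $U$. Their images form a local chain in $B$ whose middle member is within distance $2$ of the center. Apply Lemma~\ref{geo}(a) in $B$.

(b) For each occurrence, glue to $H$ a fresh copy of the part of $B$ of height less than $\rho$, identifying $u\in U$ with $h(u)$. The result is a scenario. Indeed, suppose $u$ has a neighbor $u'$ in $H$ and a neighbor of the same color in the copy. Then the latter is $h(u')$, so $u'\in U$ and the two have been identified. Similarly, the vertices of height at most $\rho-2$ have exactly the quorums they have in $B$.

Stretch all the copies. Use $\omega_B$ as the filling on each stretched copy, and any filling elsewhere. By Lemma~\ref{fill}, the resulting views of core vertices agree with $\omega_B$ up to depth $r$. So we have a genuine labeling with the prescribed outputs. Undo the stretchings one at a time by Lemma~\ref{stretch}(b), and restrict to $H$.

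(c) A part with more than $|U|$ vertices would have $|U|+1$ vertices within distance $|U|$ of one vertex, and two of them would be identified. So each part has at most $|U|$ vertices, and $e$ is injective on it. The other conditions are inherited.
\end{proof}

\begin{prop}[From protocols to mending]\label{nec}
A solvable task has a $k$-mendable refinement in which $k$, the number of labels, and the size of the forbidden patterns have bounds computable from $n$, $|I|$, and $|O|$.
\end{prop}
\begin{proof}
\emph{The refinement.} A label consists of an output and a \emph{note}, which is either blank or a vertex of a picture. In a labeled scenario:
\begin{itemize}
\item an \emph{anchor} is an occurrence whose map $h$ is given by the notes and whose core has the prescribed outputs;
\item a vertex is \emph{periodic} if its $D$-ball has an output-preserving morphism to a small scenario with a genuine labeling;
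\item a local chain $Q_{-\ell},\dots,Q_\ell$ is \emph{covered} if it meets the site of an anchor or $Q_0$ contains a periodic vertex.
\end{itemize}
The set $U$ of an anchor is determined by the notes and any one of its vertices. More precisely, if anchors $U,U'$ satisfy $U'\cap N[U]\ne\varnothing$, then $U=U'$.

Declare a labeling valid if its outputs are sound and, in every pullback, every local chain $Q_{-\ell},\dots,Q_\ell$ is covered. Whether such a chain is covered depends only on the vertices within distance $\sigma$ of it. So validity is given by forbidden patterns of computably bounded size. The number of labels is also computably bounded.

\emph{Mending.} Let $s$ be valid on $H\setminus\{v\}$, where we may assume that $H$ is connected. If $H$ is small, give it genuine outputs and blank notes. Every vertex of every pullback is then periodic, and we are done. Otherwise proceed in four steps.

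\emph{Step 1.} Choose all anchors of $H\setminus\{v\}$ whose set $U$ is at distance greater than $M_2$ from $v$ in $H$. They are also occurrences in $H$.

\emph{Step 2.} Go through the periodic vertices $u$ of $H\setminus\{v\}$ whose distance from $v$ is $k_1-1$, $k_1$, or $k_1+1$. If $N^D[u]$ misses $N[U]$ for every occurrence chosen so far, rewrite the notes on $N^D[u]$ to make it an anchor with a periodic picture, and choose it. No output changes. Afterwards, each of these vertices $u$ is within distance $\sigma$ of a chosen site.

Delete the sites chosen so far, and let $Z$ be the component of $v$ in what remains. We claim that $Z\subseteq N^{k_1+\ell+2}[v]$. Otherwise, a chain in $Z$ from $v$ to a more distant vertex has a stretch $Q_{-\ell},\dots,Q_\ell$ in which $Q_0$ contains a vertex at distance $k_1$ from $v$. This stretch stays at distance greater than $M_2+b_2$ from $v$, and is covered in $H\setminus\{v\}$. If it meets the site of an old anchor, that anchor was chosen in Step~1. If $Q_0$ has a periodic vertex, the stretch meets a chosen site by Lemma~\ref{occ}(a). Both are impossible inside $Z$.

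Also, every old anchor $U$ not chosen in Step~1 lies in $Z$. Indeed, $U$ meets $N^{M_2}[v]\subseteq Z$. Its neighborhood in $H\setminus\{v\}$ misses the other old anchors, and it lies within distance $M_2+b_2$ of $v$, so it misses the sites of Step~2.

\emph{Step 3.} Go through the vertices $u\in Z$. If $N^E[u]$ misses $N[U]$ for every occurrence chosen so far, choose the occurrence of the plain picture centered at $u$ and write the corresponding notes. This ball lies in $Z$. Afterwards, every vertex of $Z$ is within distance $\sigma$ of a chosen site.

\emph{Step 4.} By Lemma~\ref{occ}(b), take a sound labeling $t$ with the prescribed outputs on all chosen cores. Use the outputs of $t$ on $Z$ and the old outputs elsewhere. Give $v$ a blank note if it has none.

All changes lie within distance $k$ of $v$, and every chosen occurrence is now an anchor.

\emph{Validity.} Consider a connected subscenario with at most $n^3$ vertices. If it misses $Z$, it has its old outputs. If it lies in $Z$, it has those of $t$. Otherwise it meets a site from Step~1 or~2, so it lies in that core, where $s$ and $t$ agree. Hence the new outputs are sound.

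Let $e\colon K\to H$ be a morphism with $K$ connected, and let $P=(Q_{-\ell},\dots,Q_\ell)$ be a local chain in $K$. Put $b=b_2$ if an anchor was chosen in Step~1 or~2, and $b=b_1$ otherwise. In both cases $H$ has more than $M(2b)$ vertices, and every chosen anchor has $|U|\le b$.

Suppose $e$ identifies distinct vertices within distance $2b$. By Lemma~\ref{geo}(c), $e(K)$ has at most $n^3$ vertices, so its outputs are genuine. Then every vertex of $K$ is periodic, and $P$ is covered.

Otherwise $e(P)$ is a local chain. If it meets a chosen site, $P$ is covered by Lemma~\ref{occ}(c). If it does not, then by Lemma~\ref{occ}(a) the quorum $e(Q_0)$ is at distance greater than $\sigma$ from all chosen sites, and so misses $Z$. Both $e(P)$ and $N^D[e(Q_0)]$ are connected and avoid the chosen sites, so they miss $Z$ too.

In particular, $e(P)$ was covered in $H\setminus\{v\}$. It meets no old site, since each old site was either chosen or lies in $Z$. So $e(Q_0)$ contained a periodic vertex. The $D$-ball of that vertex and its outputs are unchanged. Hence its preimage in $Q_0$ is periodic, and $P$ is covered.
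\end{proof}

\begin{thm}\label{decid}
If $\Adv$ has no fork, then task solvability is decidable.
\end{thm}
\begin{proof}
List the finitely many candidate refinements within the bounds of Proposition~\ref{nec}. Whether a candidate is a refinement can be checked on scenarios consisting of one quorum. If its patterns have at most $w$ vertices, $k$-mendability can be checked on the finitely many $(k+w)$-balls, since an image of a pattern that meets $N^k[v]$ lies in $N^{k+w}[v]$. By Propositions~\ref{suff} and~\ref{nec}, the task is solvable iff some candidate passes both checks.
\end{proof}

Theorems~\ref{und} and~\ref{decid} together prove Theorem~\ref{main}.

\section{Reflections on the Fork Criterion}\label{refl}

The threshold cases left open in~\cite{Trees} reduce to a count.

\begin{cor}
In the model of Theorem~\ref{main}, suppose that any $f<n$ agents may fail. Then task solvability is undecidable iff $n\ge4$ and $5f\ge2n$.
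\end{cor}
\begin{proof}
In a fork, the sets $J_i=T_i\cap S_i$ and $S_1\cap S_2$ are non-empty and pairwise disjoint, so $n\ge4$. Each $J_i$ has at least $n-2f$ elements, and $S_1$ misses $J_2\cup J_3$. So $2(n-2f)\le f$.

Conversely, the inequalities allow a partition of $A$ into non-empty sets $F,J_1,J_2,J_3$ of sizes at most $f,\lfloor f/2\rfloor,\lfloor f/2\rfloor,\lceil f/2\rceil$. Take $S_i=F\cup J_i$ and $T_i=A\setminus F$.
\end{proof}

For general adversaries, the proportion of faulty agents does not determine the answer.

\begin{exa}
Place five agents in a ring, and allow at most two consecutive agents to fail. In a fork, any two of the sets $J_i$ above may fail together, so the ring would contain a triangle. Hence solvability is decidable, although it is undecidable when any two of the five may fail.
\end{exa}

The first alternative in Lemma~\ref{geo}(c) does occur. It is the reason for the ranks in Proposition~\ref{suff} and for the notion of soundness.

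\begin{exa}\label{wind}
Take seven agents: $c$, and the members of $Y=\{y_1,y_2,y_3\}$ and $Z=\{z_1,z_2,z_3\}$. Let the minimal correct sets be
\[
Y\cup\{c\},\qquad Z\cup\{c\},\qquad P_i=(Y\cup Z)\setminus\{y_i,z_i\}\quad(i=1,2,3).
\]
Any two of them intersect, so it suffices to look for forks among them. Their hollow triples are $P_1,P_2,P_3$ and $Y\cup\{c\},Z\cup\{c\},P_i$. No two hollow triples containing $P_i$ share a second member. So no $P_i$ is one of the three distinct sets $S_1,S_2,S_3$ of a fork, and there is no fork.

There is an infinite scenario that runs through copies of $\{c\},Y,Z,\{c\},Y,Z,\dots$, with all three quorums $P_i$ on each consecutive pair $Y,Z$. The infinite chain with color sets $P_1,P_2,P_3,P_1,\dots$ winds around any one such pair. So outputs on the first scenario must be chosen with regard to the second, even though neither of them branches.
\end{exa}

\section{Conclusions and Future Work}\label{concl}

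For deterministic synchronous protocols without signatures on a complete network, the absence of a fork characterizes the byzantine adversaries with a decidable task solvability problem. A fork lets scenarios take the shape of expanding graphs. Without one, they resemble lines and cycles, and solvability reduces to local mending.

The bounds in Section~\ref{dec} are very large, and the complexity of the decidable cases is not determined here. The proof also does not cover incomplete networks, where two quorums that meet need not share all vertices of their common colors, or randomized protocols. Finally, tasks correspond to modality-free formulae of~\cite{RDK}. It would be interesting to know whether forks also govern the realizability of specifications that contain knowledge operators.

\appendix
\section{Additional Proofs}\label{app}

\begin{proof}[Proof of $(*)$ and Lemma~\ref{geo}(c) when two correct sets are disjoint]
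Enlarge them to a partition $A=S\sqcup T$. If $S$ had three elements $s_1,s_2,s_3$, then $S_i=T\cup\{s_i\}$ and $T_i=S$ would be a fork. So both parts have at most two elements. If $n=2$, the vertices of a component have distinct colors, and both claims are vacuous.

Let $n=4$. Every triple of agents contains $S$ or $T$ and is correct. No singleton is correct, by the previous paragraph. The three pairs containing a given agent cannot all be correct, since they would form a fork with the complementary triple. So the correct pairs form a graph of maximum degree at most two with a perfect matching, and this graph is contained in a $4$-cycle.

Thus, for $n\in\{3,4\}$, the agents can be placed on a cycle so that every correct set is an arc with at least $n-2$ elements. In a scenario, keep only the edges between neighbors of cyclically consecutive colors. Each component becomes a path or a cycle, in which quorums are segments.

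For (c), the identified vertices are joined by at most $3R$ such edges. The image of this path is a non-backtracking walk that returns to its start. So it contains a cycle of length at most $3R$, which is the whole component.

For $(*)$, a quorum with $n$ vertices is a whole component, and such a component is too small to contain a chain of five quorums. So $Y$ extends at most $n-2$ vertices beyond $Q_0$. The chain extends at least $|Q_{\pm2}|\ge n-2$ vertices beyond $Q_0$ on each side. So $Y$ lies in the union of the chain.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{stretch}]
The \emph{window at $i$} is the part of $B$ of heights $i,\dots,i+n^3$, with its tags and relative heights. We use only windows strictly between the heights $n^3$ and $\rho-2$. Their size is computably bounded by Lemma~\ref{geo}(b).

Let $\mathcal R_i$ relate an output labeling of the lowest window to one of the window at $i$ if both are restrictions of one sound labeling of the part between them, including both windows. A window together with this relation has one of computably many isomorphism types, whatever $\delta$ is. So, for a computable $\rho(q)$, there are windows at $i<j$, whose ranges of heights overlap neither each other nor that of the lowest window, and an isomorphism between them that identifies $\mathcal R_i$ with $\mathcal R_j$.

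Replace the segment from the window at $i$ to the window at $j$ by $r+1$ copies of it, with consecutive copies overlapping in a window by this isomorphism. This inserts at least $r$ levels, and (a) holds.

Neither a vertex with its quorums nor a connected subscenario with at most $n^3$ vertices can reach both below and above a window. So each lies within one copy, within the part up to and including the window at $i$, or within the part from the window at $j$ outwards. Hence $B^+$ and $H^+$ are scenarios, and a labeling is sound iff it is sound on each of these pieces.

Let $\mathcal T$ be the relation that the sound labelings of the segment induce between its two windows. Composing relations from left to right, we have $\mathcal R_i\mathcal T=\mathcal R_j=\mathcal R_i$, and so $\mathcal R_i\mathcal T^{r+1}=\mathcal R_j$. A sound labeling of $H^+$ therefore gives the lowest window and the final copy of the window at $j$ a pair of labelings in $\mathcal R_j$. Fill in the part of $H$ between these windows accordingly, and keep all other labels.
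\end{proof}

\end{document}
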